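# Importance Weighting with More Features than Labels: Asymptotic Normality and the Exact Efficiency Bound under Unknown Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

ADAEVAL evaluates a model under unknown covariate shift by reweighting $n$ labeled points with a logistic classifier. Its normal limit is proved for a fixed number $p$ of features, although learned embeddings often have $p>n$. We show that a large unlabeled pool permits root-$n$ inference at every finite ratio $p/n$. The features may have any well-conditioned sub-Gaussian law, and neither sparsity nor an outcome model is assumed. We construct debiased weights, prove asymptotic normality with an explicit variance, and estimate that variance consistently. We also determine the local minimax efficiency bound. It is the classical bound with each input's contribution multiplied by $e^{\ell(x)}$, where the leverage $\ell(x)$ has mean $(p-1)/n$. Our estimator attains it when the synthetic annotator predicts the conditional mean of the metric. Root-$n$ estimation is possible if and only if $p=O(n)$, and consistent estimation if and only if $p\le n^{1+o(1)}$.

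## 1 Introduction

AUTOEVAL (Boyeau et al., 2025) estimates a model's performance from a few human labels and many synthetic ones, using PPI++ (Angelopoulos et al., 2024). ADAEVAL (Anonymous) extends it to labeled inputs that are not representative of the target. Its main result, Theorem 2, is a normal limit for the estimator with fitted logistic weights.

That theorem keeps the feature dimension fixed. The ImageNet setup in the same paper allows 2,048 features, with at most 500 labels and about 50,000 unlabeled images. When features outnumber labels, the weight function cannot be estimated consistently, and a first-order expansion in its parameter is unavailable. This paper determines what can be achieved in that regime.

**Problem setting.** The density ratio is log-linear in $p$ features, as in ADAEVAL. The dimension may be any multiple of $n$, and the unlabeled sample size $N$ is large relative to $n$. The conditional law of the bounded metric is arbitrary.

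**Contributions.**

1. **Estimator.** We replace the classifier weights by U-statistics that require no pilot estimate.
2. **Asymptotic normality at every ratio.** For $p=O(n)$ and $N/n\to\infty$, however slowly, we obtain a normal limit and asymptotically exact intervals (Theorem 2).
3. **Exact efficiency bound.** Unknown weights cost a factor $e^{\ell(x)}$ at input $x$, for every feature law in the class (Theorem 3).
4. **Sharp dimension ranges.** We characterize the dimensions that permit consistent and root-$n$ estimation (Theorem 1 and Corollary 1).

## 2 Related Work

**Evaluation under shift.** The classical efficiency bounds are due to Hahn (1998) for treatment effects and Kato et al. (2020) for covariate shift. Zou et al. (2026) study prediction-powered inference with an estimated labeling mechanism.

**Estimated weights in growing dimension.** The closest work is Su et al. (2023), which has a dense logistic propensity, sub-Gaussian covariates and no outcome model. Up to logarithms, they show that plug-in weighting needs $p\lesssim n^{1/2}$ and that a bias correction reaches $p\lesssim n^{2/3}$. They leave the optimal threshold open. Lin et al. (2024) reach the latter range by the jackknife. The general debiasing theory of Chang & Kuchibhotla (2026) reaches $p\log^2n=o(n)$ for precision-matrix and regression functionals. Wang & Shah (2020) allow larger $p$ under sparsity. These papers do not assume a large unlabeled pool. We use one to pass $p=n$, and we settle the threshold in that setting.

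**Proportional asymptotics.** Jiang et al. (2025) prove a central limit theorem with variance inflation for augmented weighting. Celentano & Wainwright (2023) and Chen et al. (2024) construct estimators when the nuisance functions cannot be learned. These analyses use linear or generalized linear outcome models, and Gaussian or closely related designs. We use neither restriction, and our lower bound applies to all estimators.

**Techniques.** Debiasing by U-statistics follows Robins et al. (2008), and Kong & Valiant (2018) combine it with polynomial approximation. Our summation scheme adapts the analytic continuation method of Barvinok (2016). The comparison with complex Gaussians rests on the isometry of Bargmann (1961). The central limit argument is in the tradition of de Jong (1990). The lower bounds borrow moment matching along a hidden direction (Diakonikolas et al., 2017) and overlap concentration for log-concave measures (Barbier et al., 2022).

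## 3 Preliminaries

**Setup.** We observe independent samples $O_i=(X_i,Y_i)\sim Q$, $i\le n$, and $X_j^u\sim P_X$, $j\le N$. The law of $Y$ given $X$ is the same under $P$ and $Q$. We write $Pf$ and $Qf$ for expectations.

Let $\phi(X,Y)$ be the metric, with conditional mean $m(X)$ and conditional variance $V(X)$. Let $h(X)=\lambda\hat E(X)$ be the scaled annotator score, a fixed function. With $w=dP_X/dQ_X$, $Z=\phi-h$ and $\theta=PZ$, the target is
$$\mu=P\phi=Ph+Q[wZ].$$

**Logistic weights.** The features $\psi(X)\in\mathbb R^p$ have first coordinate 1, and $w=e^{-\gamma_0^\top\psi}$. Thus $\gamma_0$ is a zero of
$$F(\gamma)=P[\psi e^{\gamma^\top\psi}]-Q\psi. \tag{1}$$
This is the limit of the logistic score equation as the unlabeled class grows (Owen, 2007).

**Leverage.** Let $\xi(X)\in\mathbb R^{p-1}$ be the nonconstant features, centered and whitened under $Q$. Define
$$\ell(X)=\|\xi(X)\|^2/n,\qquad \Xi(f)=Q[f\,\xi\xi^\top].$$
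For $H=Q[\psi\psi^\top]$ we have $\psi(x)^\top H^{-1}\psi(x')=1+\xi(x)^\top\xi(x')$.

**U-statistics.** A *polynomial functional* $\Phi$ is a polynomial in finitely many means under the two laws. Its U-statistic $\mathsf U\Phi$ estimates each monomial by averaging over distinct observations. It is the only statistic that is symmetric within each sample and unbiased for all finitely supported laws (Halmos, 1946). It therefore does not depend on how $\Phi$ is written.

## 4 Debiased Importance Weighting

### 4.1 Weight Estimation

Let $\gamma_F(t)$ be the unique formal power series solving
$$(1-t)\gamma+tF(\gamma)=0,\qquad \gamma_F(0)=0. \tag{2}$$
It describes a ridge path from $0$ to $\gamma_0$. The series need not converge at $t=1$, so we sum it with weights. Write $[t^k]$ for the coefficient of $t^k$. For $L\ge2$ and an integer $K$, put
$$\varphi(z)=-\frac{\log(1-(1-1/L)z)}{\log L},\qquad \omega_k=\sum_{i=0}^K[z^i]\varphi(z)^k,$$
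$$w_K(x)=\sum_{k=0}^K\omega_k\,[t^k]\,e^{-\gamma_F(t)^\top\psi(x)}. \tag{3}$$
For each $x$, this is a polynomial of degree at most $K$ in $Q\psi$ and the moments $P[\psi^{\otimes d}]$. Let $\hat w_i$ be its U-statistic at $x=X_i$, computed without $O_i$. Unless stated otherwise, $L=\log n$ and $K=\lceil\log^3n\rceil$.

### 4.2 The Estimator

The estimator has the same form as ADAEVAL:
$$\hat\mu=\frac1N\sum_jh(X_j^u)+\hat\theta,\qquad \hat\theta=\frac{\sum_i\hat w_iZ_i}{\sum_i\hat w_i}. \tag{4}$$
We clip $\hat\theta$ to $[-3,3]$ and set it to zero if the denominator vanishes.

### 4.3 Variance Estimation

For a bounded function $\zeta(X,Y)$, the functional $\Phi_\zeta=Q[w_K\zeta]$ has degree at most $K+1$, and $\mathsf U\Phi_\zeta=n^{-1}\sum_i\hat w_i\zeta_i$. We use the usual unbiased variance estimator for U-statistics (see Wang & Lindsay, 2014):
$$\mathsf V(\zeta)=n\{(\mathsf U\Phi_\zeta)^2-\mathsf U(\Phi_\zeta^2)\},\qquad \hat\sigma^2=\max\{0,\mathsf V(Z-c)|_{c=\hat\theta}\}. \tag{5}$$

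## 5 Theoretical Analysis

Complete proofs appear in Appendix A.

**Assumptions.** Fix $M\ge2$, and let $\mathcal M_p$ be the class of models satisfying the following.

- (B1) **Logistic weights:** $w=e^{-\gamma_0^\top\psi}$ with $\|\gamma_0\|\le M$.
- (B2) **Features:** $P[\psi\psi^\top]\succeq I/M$, and $Pe^{v^\top\psi}\le e^{M(1+\|v\|^2)}$ for all $v\in\mathbb R^p$.
- (B3) **Bounded metric:** $|\phi|\le1$ and $|h|\le1$.

After rescaling the metric, each model in ADAEVAL's Theorem 2 satisfies these conditions for some $M$. Here weights and features may be unbounded. The model, $p$ and $N\ge n$ may all vary with $n$.

**Theorem 1 (Consistency).** *An estimator with $\sup_{\mathcal M_p}\mathbb E(\tilde\mu-\mu)^2\to0$ exists if and only if $\limsup\log p/\log n\le1$. In that case (4), with suitable $L$ and $K$, is such an estimator. Necessity holds even if $P_X$ is known.*

**Theorem 2 (Asymptotic Normality).** *Fix any $\kappa<\infty$, and consider models in $\mathcal M_p$ with $p\le\kappa n$.*

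*(a) There are $C,C_1,n_0$, depending only on $(M,\kappa)$, such that $\mathbb E(\hat\mu-\mu)^2\le C/n$ whenever $n\ge n_0$ and $N\ge C_1n$.*

*(b) Let $a=w(Z-\theta)$, $a^\perp=a-\xi^\top Q[a\xi]$, and*
$$\sigma^2=\underbrace{Qa^2-\|Q[a\xi]\|^2}_{\text{first-order variance}}+\underbrace{Q[a^2(e^\ell-1)]+\frac{\|\Xi(a^\perp)\|_F^2-2\|\Xi(a)\|_F^2}{2n}}_{\text{cost of dimension}}. \tag{6}$$
*If $N/n\to\infty$ and $\liminf\sigma>0$, then*
$$\sqrt n(\hat\mu-\mu)/\sigma\xrightarrow{d}\mathcal N(0,1),\qquad \hat\sigma/\sigma\xrightarrow{p}1.$$
*In particular, the coverage of $\hat\mu\pm z_{\alpha/2}\hat\sigma/\sqrt n$ tends to $1-\alpha$.*

For fixed $p$ the second part of (6) vanishes in the limit. The first part is the limit of ADAEVAL's variance as both of its unlabeled samples grow relative to $n$.

*Proof sketch.* The variance is bounded by that of the same polynomial under a complex Gaussian perturbation of the means. This perturbation has size $\sqrt{p/n}$, which is too large for a local expansion. However, the change it causes in the normalized Jacobian of (2) has a cube that tends to zero. The Jacobian therefore stays invertible, and the terms of the expansion decay geometrically. At each fixed order only a few explicit terms survive, and their variances sum to (6).

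To state optimality, define
$$\sigma^2_{\rm eff}=Q[w^2Ve^{\ell}]. \tag{7}$$
The neighborhood $\mathcal U(\epsilon)$ of a model keeps $P_X$ and $\psi$ fixed. It allows source laws with $dQ'_X/dQ_X\propto e^{b^\top\xi}$ and $\|b\|\le\epsilon$. It also allows conditional laws of $Y$ whose density relative to the original lies in $[1-\epsilon,1+\epsilon]$. Primes denote quantities in a neighboring model.

**Theorem 3 (Efficiency Bound).** *Consider any sequence of models in $\mathcal M_p$ with $p\le\kappa n$, and fix $\epsilon\in(0,1/2]$.*

*(a) For every $\delta>0$ there is $c<\infty$ such that, for all large $n$,*
$$\inf_{\tilde\mu}\sup_{\mathcal U(\epsilon)}\mathbb E'\min\{c,\,n(\tilde\mu-\mu')^2\}\ge\sigma^2_{\rm eff}-\delta.$$
*The infimum includes estimators that know $P_X$ and the center of the neighborhood.*

*(b) If $N/n\to\infty$ and $h=m$ at the center, then for every $c$ the same supremum for $\hat\mu$ is at most $\sigma^2_{\rm eff}+C\epsilon+o(1)$, where $C$ depends only on $(M,\kappa)$.*

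**Corollary 1.** *If $N/n\to\infty$, the minimax mean squared error over $\mathcal M_p$ is $O(1/n)$ if and only if $p=O(n)$.*

**Proposition 1 (Annotator Quality and ESS).** *For models in $\mathcal M_p$ with $p\le\kappa n$ and $n$ large,*
$$0\le\sigma^2-\sigma^2_{\rm eff}\le C\|h-m\|_{L^4(P)}^2.$$
*If $\ell-p/n\to0$ in $Q$-probability, then $\sigma^2_{\rm eff}=e^{p/n}Q[w^2V]+o(1)$.*

The classical bound with unlimited unlabeled data is $Q[w^2V]$. When leverage concentrates, as it does for Gaussian features, $n$ labels with unknown weights are therefore worth $ne^{-p/n}$ labels with known weights.

## 6 Discussion

**On learned vs. oracle weights.** In fixed dimension, fitting the weights can reduce variance. Theorem 3 shows that in proportional dimension it has an unavoidable cost, even near a model with no shift. For $p=2048$, $n=500$ and concentrated leverage, the asymptotic factor is about 60.

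**Limitations.** (1) The weight model must be correct. (2) The normal limit needs $N/n\to\infty$, whereas ADAEVAL's fixed-dimensional theorem allows $N\asymp n$. For $N\ge C_1n$ we prove only the rate, and we do not determine the best $C_1$. (3) Direct evaluation of the U-statistics takes quasi-polynomial time, and the weights can be negative. We report no experiments.

## 7 Conclusion

With a large unlabeled pool, logistic importance weighting supports valid root-$n$ inference for any fixed number of features per label. The efficiency bound is $Q[w^2Ve^\ell]$, and the range $p=O(n)$ cannot be enlarged.

## References

Anonymous. AdaEval: Adaptive importance weighting for reliable model evaluation under unknown covariate shift. Manuscript under review.

A. Angelopoulos, J. Duchi, T. Zrnic. PPI++: Efficient prediction-powered inference. arXiv:2311.01453, 2024.

J. Barbier, D. Panchenko, M. Sáenz. Strong replica symmetry for high-dimensional disordered log-concave Gibbs measures. *Information and Inference*, 2022.

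V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform. *Comm. Pure Appl. Math.*, 1961.

A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.

P. Boyeau et al. AutoEval done right: Using synthetic data for model evaluation. *ICML*, 2025.

H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.

M. Celentano, M. Wainwright. Challenges of the inconsistency regime: Novel debiasing methods for missing data models. arXiv:2309.01362, 2023.

W. Chang, A. Kuchibhotla. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470, 2026.

X. Chen, L. Liu, R. Mukherjee. Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103, 2024.

P. de Jong. A central limit theorem for generalized multilinear forms. *J. Multivariate Anal.*, 1990.

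I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

R. Gill, B. Levit. Applications of the van Trees inequality. *Bernoulli*, 1995.

J. Hahn. On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica*, 1998.

P. Halmos. The theory of unbiased estimation. *Ann. Math. Statist.*, 1946.

S. Janson. *Gaussian Hilbert Spaces*. Cambridge, 1997.

K. Jiang, R. Mukherjee, S. Sen, P. Sur. A new central limit theorem for the augmented IPW estimator. *Ann. Statist.*, 2025.

M. Kato, M. Uehara, S. Yasui. Off-policy evaluation and learning for external validity under a covariate shift. arXiv:2002.11642, 2020.

W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

L. Lin, F. Su, W. Mou, P. Ding, M. Wainwright. When is it worthwhile to jackknife? arXiv:2411.02909, 2024.

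A. Owen. Infinitely imbalanced logistic regression. *JMLR*, 2007.

J. Robins, L. Li, E. Tchetgen, A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2008.

F. Su, W. Mou, P. Ding, M. Wainwright. When is the estimated propensity score better? arXiv:2303.17102, 2023.

R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

Q. Wang, B. Lindsay. Variance estimation of a general U-statistic with application to cross-validation. *Statistica Sinica*, 2014.

Y. Wang, R. Shah. Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. arXiv:2011.08661, 2020.

R. Zou, D. Witten, B. Williamson. Generalized prediction-powered inference, with application to binary classifier evaluation. arXiv:2602.10332, 2026.

## A Proofs of Main Results

Constants depend on $M$ and on their subscripts. They also depend on $\kappa$ when $p\le\kappa n$ is assumed. We write $\|\cdot\|_q$ for the $L^q$ norm and $(n)_j=n(n-1)\cdots(n-j+1)$. The symbol $\top$ never includes conjugation.

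We use Dudley's bound, Gaussian concentration, and the following standard facts.

- A polynomial of degree $j$ in Gaussian variables satisfies $\|f\|_4\le3^{j/2}\|f\|_2$ (Janson, 1997).
- Independent isotropic sub-Gaussian vectors in $\mathbb R^p$ satisfy $\mathbb E\|n^{-1}\sum_i\xi_i\xi_i^\top\|\le C(1+p/n)$ (Vershynin, 2018).
- Under a density $e^{-U}$ with $\nabla^2U\succeq sI$, a 1-Lipschitz function has variance at most $1/s$ (Brascamp & Lieb, 1976).
- In a smooth scalar model with Fisher information at most $I$, a prior with information $I_0$ that vanishes at the ends of its interval gives Bayes squared error at least $1/(I+I_0)$ (van Trees; Gill & Levit, 1995).

### A.1 Auxiliary Lemmas

**Lemma 1 (Moments).** *Let $\psi,\psi'$ be independent, each drawn under $P$ or $Q$. Let $q\ge2$, and let $v,S$ be complex.*

1. *$\|v^\top\psi\|_q\le C_q\|v\|$, and $\|e^{v^\top\psi}\|_q\le C_{q,r}$ for $\|v\|\le r$.*
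2. *$\|\psi^\top S\psi'\|_q\le C_q\|S\|_F$. If $S\succeq0$, then $\|\psi^\top S\psi\|_q\le C_q\operatorname{tr}S$.*
3. *$cI\preceq DF(\gamma)\preceq CI$ for real $\|\gamma\|\le M$. Parts 1 and 2 also hold for $\xi$.*
4. *If $p\le\kappa n$, then $\|e^\ell\|_q\le C_q$ for large $n$, and $P(\ell>\ell_0)\to0$ for some constant $\ell_0$.*

*Proof.* Part 1 follows from (B1) and (B2).

For part 2, condition on $\psi'$ and apply Minkowski's inequality in $L^{q/2}$ to the sum $\|S\psi'\|^2$. For the trace bound, diagonalize $S$ and apply Minkowski's inequality again.

For part 3 and a real unit vector $v$, Cauchy–Schwarz gives
$$M^{-2}\le P[(v^\top\psi)^2e^{\gamma^\top\psi}]\;P[(v^\top\psi)^2e^{-\gamma^\top\psi}],$$
and both factors are bounded. The covariance used to define $\xi$ is a Schur complement of $H=DF(\gamma_0)$, so it is well conditioned.

For part 4, write $e^{s\|\xi\|^2}=\mathbb E_ge^{\sqrt{2s}\,g^\top\xi}$ with $g$ standard normal. This gives $\mathbb Ee^{s\|\xi\|^2}\le Ce^{Csp}$ for $0\le s\le c$, which implies both claims. □

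Fix $\zeta$ with $|\zeta|\le5$ and put $\Lambda(\gamma)=Q[\zeta e^{-\gamma^\top\psi}]$. By Lemma 1, $F$ and $\Lambda$ are entire and bounded on each complex ball, uniformly in $p$. Write $\|\cdot\|_{(r)}$ for the supremum norm on the ball of radius $r$. Let $\mathcal H$ be the space of bounded holomorphic pairs $(F',\Lambda')$ with norm $\|\cdot\|_{(M+1)}$.

**Lemma 2 (Continuation).** *There is $\delta_0>0$ with the following property. For $\|F'-F\|_{(M+1)}<\delta_0$, the series $\gamma_{F'}(t)$ extends to a solution of (2) on $\mathcal T=\{t:\operatorname{dist}(t,[0,1])<\delta_0\}$. This solution is holomorphic in $(t,F')$ and has norm at most $M+1/2$. Moreover, $\gamma_F(1)=\gamma_0$, and $(1-t)I+tDF(\gamma_F(t))$ has a uniformly bounded inverse.*

*Proof.* $F$ is the gradient of a convex function $\mathcal C$ minimized at $\gamma_0$. For $s\in[0,1]$, let $\gamma^s$ minimize $(1-s)\|\gamma\|^2/2+s\,\mathcal C(\gamma)$. Comparison with $\gamma_0$ gives $\|\gamma^s\|\le M$. By Lemma 1, $J_s=(1-s)I+sDF(\gamma^s)\succeq cI$. Implicit differentiation gives $\|\gamma^s-\gamma^{s'}\|\le C|s-s'|$.

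For $|t-s|<\delta_0$, consider
$$\gamma\mapsto\gamma-J_s^{-1}\{(1-t)\gamma+tF'(\gamma)\}$$
on the complex ball of radius $r\le1/2$ about $\gamma^s$. By Cauchy's estimates, its derivative has norm at most $C(r+\delta_0)$, and it moves the center by at most $C\delta_0$. Choose $r$ small and then $\delta_0$ much smaller. The map is then a contraction of the ball. Its fixed point is holomorphic in $(t,F')$ and lies within $C\delta_0$ of $\gamma^s$.

If $t$ is within $\delta_0$ of both $s$ and $s'$, the two fixed points lie in a common ball of uniqueness, so they agree. Near $t=0$ the solution has the formal series as its Taylor series. Finally, the Jacobian in the statement is within $C\delta_0$ of $J_s$. □

Put $\Psi_t(F',\Lambda')=\Lambda'(\gamma_{F'}(t))$. It is uniformly bounded on the $\delta_0$-ball about $(F,\Lambda)$. Its homogeneous Taylor terms $T_{j,t}$ at that point therefore satisfy
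$$\|DT_{j,t}(\Pi)\|\le C^j\|\Pi\|_{(M+1)}^{j-1},\qquad j\ge1. \tag{8}$$

On $|z|\le\varrho=1+1/(2L)$, the number $1-(1-1/L)z$ has positive real part and modulus in $[1/(2L),2]$. Hence $\varphi(z)$ lies within $2/\log L$ of $[0,1]$, and so in $\mathcal T$ once $L\ge L_0(M)$. Also $\varphi(0)=0$ and $\varphi(1)=1$. By (3), $\Phi_\zeta=\sum_{i\le K}[z^i]\Psi_{\varphi(z)}$. Cauchy's formula gives, on the $\delta_0$-ball,
$$\Phi_\zeta=\Psi_1-\frac1{2\pi i}\oint_{|z|=\varrho}\frac{\Psi_{\varphi(z)}\,dz}{z^{K+1}(z-1)}. \tag{9}$$
The integrating measure has total variation at most $\varepsilon_K=2Le^{-K/(3L)}$. The same identity expresses the Taylor terms $T_j$ of $\Phi_\zeta$ through the $T_{j,t}$. Since $\Lambda(\gamma_0)=P\zeta$,
$$|\mathbb E\,\mathsf U\Phi_\zeta-P\zeta|\le C\varepsilon_K. \tag{10}$$
For the default $L$ and $K$, $\varepsilon_K$ is smaller than every power of $n$.

**Gaussian perturbation.** Take real orthonormal bases $(e_k)$ and $(e_k')$ of the mean-zero subspaces of $L^2(Q)$ and $L^2(P)$. With independent standard circular complex Gaussians $g_k,g_k'$, define
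$$\mathbb G_Qf=\sqrt{2/n}\sum_kg_kQ[fe_k],\qquad \mathbb G_Pf=\sqrt{2/N}\sum_kg_k'P[fe_k'].$$
Let $\Phi^\#$ be $\Phi$ with $Qf$ replaced by $Qf+\mathbb G_Qf$ and $Pf$ by $Pf+\mathbb G_Pf$. This operation respects sums and products.

For a $j$-linear map $B$ and a standard circular Gaussian sequence $\mathbf g$, Wick's formula gives
$$\mathbb E\|B[\mathbf g,\dots,\mathbf g]\|^2=j!\,\|\operatorname{Sym}B\|_F^2\le j!\,\mathbb E\|B[\mathbf g^{(1)},\dots,\mathbf g^{(j)}]\|^2, \tag{11}$$
where the $\mathbf g^{(i)}$ are independent copies. We call this inequality *decoupling*. Terms of different degrees are orthogonal. For a scalar homogeneous polynomial $T$ of degree $j$, the equality in (11) also gives
$$j\,\mathbb E|T|^2=\mathbb E\|\nabla T\|^2, \tag{12}$$
where $\nabla$ is the holomorphic gradient in the Gaussian coordinates.

**Lemma 3 (Comparison).** *If $\Phi$ has degree at most $n/2$, then $\|\mathsf U\Phi\|_2\le\|\Phi^\#\|_2$.*

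*Proof.* Expand $\Phi$ in centered means. Let $f_{ij}$ be the kernel of its part of bidegree $(i,j)$, symmetrized within each sample. This kernel has mean zero in every argument, so different bidegrees are orthogonal on both sides. The squared norms of the two versions of this part are
$$\frac{i!\,j!}{(n)_i(N)_j}\|f_{ij}\|_2^2\qquad\text{and}\qquad i!\,j!\,(2/n)^i(2/N)^j\|f_{ij}\|_2^2.$$
The first is at most the second. □

Define
$$g=\mathbb G_Q\psi,\quad G(\gamma)=\mathbb G_P[\psi e^{\gamma^\top\psi}],\quad \Gamma(\gamma)=\mathbb G_Q[\zeta e^{-\gamma^\top\psi}],\quad \Pi=(G-g,\Gamma).$$
By Bessel's inequality, these Gaussian series converge in the space of square-integrable holomorphic functions on each ball, and hence locally uniformly. We have $\Phi_\zeta^\#=\sum_{j\le K+1}T_j(\Pi)$.

**Lemma 4 (A Bound for All $p$).** *A unit change in the Gaussian coordinates changes $\Pi$ by at most $C_r/\sqrt n$ in $\|\cdot\|_{(r)}$. For $s\ge0$,*
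$$\Pr\{\|\Pi\|_{(r)}>C_r\sqrt{(p+s)/n}\}\le e^{-s}.$$
*The same bounds hold for $g$ and $\Gamma$, and for $G$ with $N$ in place of $n$. Consequently,*
$$\|T_{j,t}(\Pi)\|_2\le\big\|\,\|\nabla T_{j,t}(\Pi)\|\,\big\|_4\le\frac{C^j}{\sqrt n}\Big(\frac{p+j}n\Big)^{(j-1)/2}. \tag{13}$$

*Proof.* Consider the Gaussian process $(\gamma,e)\mapsto e^\top\Pi(\gamma)$ on $\|\gamma\|\le r$, $\|e\|\le1$. By Lemma 1 and Hölder's inequality, its standard deviation is at most $C_r/\sqrt n$. Its increments have standard deviation at most $C_r/\sqrt n$ times Euclidean distance. The first of these bounds is the first claim.

The index set has real dimension $O(p)$, so Dudley's bound and Gaussian concentration give the tail. The same argument applies to each component. Now (13) follows from (8), (12) and integration of the tail. □

Finally, splitting on the event $\mathsf U\Phi_1\ge1/2$ gives
$$\mathbb E(\hat\mu-\mu)^2\le C\{N^{-1}+\mathbb E(\mathsf U\Phi_{Z-\theta})^2+\mathbb E(\mathsf U\Phi_1-1)^2\}. \tag{14}$$

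### A.2 Proof of Theorem 1 (Consistency)

*Sufficiency.* Take $L=L_0$, and let $K\to\infty$ with $K\log(e+p/n)=o(\log n)$. The hypothesis permits this choice. The bias (10) tends to zero. By (9), Lemma 3 and (13), the variance of $\mathsf U\Phi_\zeta$ is at most $n^{-1}C^{K+1}(1+p/n)^K\to0$. Apply (14).

*Necessity.* Suppose $d=p-1\ge n^{1+c}$ along a subsequence, and fix an integer $k>4/c$. Take $P_X=\mathcal N(0,I_d)$, $\psi=(1,X)$ and $Q_X=\mathcal N(u,I_d)$, with $u$ uniform on the unit sphere.

Let $S\sim\mathcal N(0,1)$. Choose $f$ with $|f|\le1$, $\mathbb Ef(S)>0$, and $\mathbb E[f(S)e^SS^i]=0$ for $0\le i<k$. To construct it, work in Gaussian $L^2$ restricted to $[0,1]$, take the residual of the function 1 after projection on the functions $e^ss^i$, and rescale.

Let $\phi\in\{-1,1\}$ have conditional mean $0$ under the null and $f(u^\top X)$ under the alternative. The targets differ by the constant $\mathbb Ef(S)$. The inputs have the same law under both mixtures. By the chain rule, Jensen's inequality and exchangeability, the Kullback–Leibler divergence of the alternative from the null is at most
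$$n\,\mathbb E\big|\mathbb E[\phi_n\mid X_1,\dots,X_n,\phi_1,\dots,\phi_{n-1}]\big|=n\,\mathbb E\Big\|\int r(u^\top\cdot)\,\nu(du)\Big\|_{L^1(P)}.$$
Here $r(s)=f(s)e^{s-1/2}$, and $\nu$ is the posterior given the first $n-1$ observations. The Hermite coefficients of $r$ below degree $k$ vanish. Passing to the $L^2(P)$ norm therefore bounds the display by $Cn(\mathbb E|u^\top u'|^k)^{1/2}$, where $u,u'$ are independent draws from $\nu$.

This pair has the same law as the true direction together with one posterior draw. Given $u$, the likelihood ratio of the data against standard normal inputs with fair labels has second moment at most $(2e)^n$. Under that reference law $u'$ is independent of $u$, so $\Pr(|u^\top u'|>s)\le2e^{-ds^2/2}$. By Cauchy–Schwarz, under the actual law,
$$\Pr\{|u^\top u'|^2>8n/d\}\le2e^{-n}.$$
The divergence is thus $O(n^{1-ck/4})+o(1)\to0$. No test separates the mixtures, so no estimator is uniformly consistent. □

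### A.3 Proof of Theorem 2 (Asymptotic Normality)

The bound (13) grows geometrically in $j$ when $p/n$ is large. Steps 1–3 replace it by a bound that decays.

Fix $t\in\mathcal T$. All estimates are uniform in $t$ and in the model. Write
$$\bar\gamma=\gamma_F(t),\qquad R=t\{(1-t)I+tDF(\bar\gamma)\}^{-1},\qquad y=Rg,$$
$$\rho(u)=F(\bar\gamma+u)-F(\bar\gamma)-DF(\bar\gamma)u=\sum_{d\ge2}\frac{B_d[u,\dots,u]}{d!},$$
where $B_d[v_1,\dots,v_d]=P[e^{\bar\gamma^\top\psi}\psi\prod_i\psi^\top v_i]$. The germ $u(z)=\gamma_{F+z(G-g)}(t)-\bar\gamma$ is the unique holomorphic solution near zero of
$$u+R\rho(u)+zRG(\bar\gamma+u)=zy,\qquad u(0)=0. \tag{15}$$
In terms of this germ,
$$T_{j,t}(\Pi)=[z^j]\,(\Lambda+z\Gamma)(\bar\gamma+u(z)). \tag{16}$$

*Step 1 (a multiplicative bound).* For a random vector $v\in\mathbb C^p$, put $[\![v]\!]=\|\mathbb Evv^*\|_F$. Then
$$\mathbb E\|v\|^2\le\sqrt p\,[\![v]\!],\qquad [\![Rv]\!]\le C[\![v]\!],\qquad [\![y]\!]\le C\sqrt p/n\le Cn^{-1/2}.$$
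For independent $v_1,\dots,v_d$, we claim that
$$[\![B_d[v_1,\dots,v_d]]\!]\le C_d\prod_i[\![v_i]\!]. \tag{17}$$
Put $S_i=\mathbb Ev_iv_i^*$. Pairing the second-moment matrix on the left with a matrix $A$ gives, in absolute value, at most
$$\mathbb E\Big[|e^{\bar\gamma^\top\psi}|\,|e^{\bar\gamma^\top\psi'}|\,|\psi^\top A\psi'|\prod_i|\psi^\top S_i\psi'|\Big],$$
with $\psi,\psi'$ independent under $P$. Hölder's inequality and Lemma 1 bound this by $C_d\|A\|_F\prod_i\|S_i\|_F$, which proves (17).

*Step 2 (the Jacobian perturbation is nearly nilpotent).* Let $E_z=R\,D\rho(zy)$. By Lemma 4, choose $C_0$ so that $\Pr(\|y\|>C_0)\le e^{-n}$. We show that for each fixed $\eta>0$ and all large $n$,
$$\Pr\Big\{\sup_{|z|\le2}\big(\|\rho(zy)\|+\|E_z^3\|\big)>\eta\Big\}\le Ce^{-c_\eta n}. \tag{18}$$

By decoupling and (17), the coefficient of $z^d$ in $\rho(zy)$ has second moment at most $C_d\sqrt p\,n^{-d/2}$. This tends to zero because $d\ge2$.

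Each coefficient of $E_z^3$ is a finite linear combination of maps
$$v\mapsto RB_{d_1}\big[y,\dots,y,RB_{d_2}[y,\dots,y,RB_{d_3}[y,\dots,y,v]]\big],$$
each containing at least three copies of $y$. Apply such a map to an independent standard Gaussian vector $v$, for which $[\![v]\!]=\sqrt p$. Decoupling and (17) bound its expected squared Frobenius norm by a constant times $\sqrt p\cdot n^{-3/2}\cdot\sqrt p$, which tends to zero.

On $\|y\|\le C_0$, both $\rho(zy)$ and $E_z^3$ are bounded for $|z|\le4$. Their $d$th coefficients are therefore at most $C4^{-d}$. Hence the supremum in (18) tends to zero in probability.

That supremum is a $C$-Lipschitz function of $y$ on the ball of radius $C_0$. Extend it by projecting $y$ onto the ball. The median of the extension tends to zero, and $y$ has covariance at most $CI/n$. Gaussian concentration gives (18).

*Step 3 (geometric decay).* Put $r=M+2C_0+3$. Let $\mathcal E$ be the event that $\|y\|\le C_0$, the supremum in (18) is at most $\eta$, $\|G\|_{(r)}\le\eta$, and $\|\Gamma\|_{(r)}\le C$. Here $\eta\le1/2$ is a constant chosen below. If $N\ge C_1n$ with $C_1=C_1(\eta)$ large, then Lemma 4 and (18) give $\Pr(\mathcal E^c)\le Ce^{-cn}$.

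On $\mathcal E$ and for $|z|\le2$, the inverse
$$(I+E_z)^{-1}=(I-E_z+E_z^2)(I+E_z^3)^{-1}$$
is bounded by a constant independent of $\eta$. With $u=zy+v$, equation (15) is the fixed-point equation of
$$v\mapsto v-(I+E_z)^{-1}\{v+R\rho(zy+v)+zRG(\bar\gamma+zy+v)\}.$$
This map has norm at most $C\eta$ at $v=0$. For $\|v\|\le1$, its derivative has norm at most $C(\|v\|+\eta)$. Fix $\eta$ small enough that it contracts the ball of radius $2C\eta$ with constant $1/2$. Then $u(z)$ extends holomorphically to $|z|<2$, and
$$\mathcal J(z)=I+R\,D\rho(u(z))+zR\,DG(\bar\gamma+u(z))$$
has a bounded inverse there.

Differentiate along a unit direction of the Gaussian coordinates, denoting derivatives by dots. By Lemma 4, $\dot g,\dot G,\dot\Gamma$ are $O(n^{-1/2})$ on the ball of radius $r$. Hence
$$\dot u=z\mathcal J(z)^{-1}R\{\dot g-\dot G(\bar\gamma+u)\}=O(n^{-1/2}).$$
The derivative of the function in (16) is $D(\Lambda+z\Gamma)\dot u+z\dot\Gamma$, evaluated at $\bar\gamma+u(z)$. It is holomorphic and $O(n^{-1/2})$ on $|z|<2$. Cauchy's estimate gives $\|\nabla T_{j,t}(\Pi)\|\le C2^{-j}n^{-1/2}$ on $\mathcal E$.

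By (13) and Hölder's inequality, $\mathcal E^c$ contributes at most $C^je^{-cn/4}n^{-1/2}$ to the $L^2$ norm of this gradient. Since $K=o(n)$, (12) and (9) give, for large $n$,
$$\|T_{j,t}(\Pi)\|_2+\|T_j(\Pi)\|_2\le C2^{-j}n^{-1/2},\qquad 1\le j\le K+1. \tag{19}$$
Lemma 3, (10) and (14) now prove part (a).

*Step 4 (the surviving terms).* From now on let $N/n\to\infty$ and $\zeta=Z-\theta$. Fix $j$. By (9) and (19), we may replace $T_j$ by $T_{j,1}$ with error $o(n^{-1/2})$ in $L^2$.

The parts of $T_{j,1}(\Pi)$ of different degrees $i$ in $\mathbb G_P$ are orthogonal, and their norms scale as $N^{-i/2}$. Applying (13) with $N=n$ bounds these norms by $C_jn^{-1/2}(n/N)^{i/2}$. We may therefore set $G=0$.

Now $R=H^{-1}$ and $\psi^\top y=\xi^\top\mathbb G_Q\xi$. Write $u(z)=\sum_{k\ge1}z^ku_k$. Equation (15) gives
$$u_1=y,\qquad u_2=-\tfrac12H^{-1}Q[\psi(\psi^\top y)^2].$$
In general, $u_k$ is a finite linear combination of compositions of the maps $RB_d$ applied to $k$ copies of $y$. With independent copies in place of these, (17) shows that each composition has a second-moment matrix $S$ with
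$$\|S\|_F\le C_kn^{-k/2},\qquad \operatorname{tr}S\le C_kn^{(1-k)/2}.$$

Expanding (16) gives two kinds of terms. We bound each by decoupling and Lemma 1.

- The terms from $\Lambda$ are $\langle Q[a\psi^{\otimes d}],u_{k_1}\otimes\dots\otimes u_{k_d}\rangle$ with $\sum_ik_i=j$. Their decoupled second moments have the form $\mathbb E[aa'\prod_i\psi^\top S_i\psi']=O(n^{-j/2})$. This is $o(1/n)$ for $j\ge3$.
- The terms from $\Gamma$ are $\langle\mathbb G_Q[a\psi^{\otimes d}],u_{k_1}\otimes\dots\otimes u_{k_d}\rangle$ with $\sum_ik_i=j-1$. Their decoupled second moments are at most $\frac2nQ[a^2\prod_i\psi^\top S_i\psi]\le\frac{C_j}n\prod_in^{(1-k_i)/2}$. This is $o(1/n)$ unless every $k_i=1$.

Let $\Delta$ denote a variable source law minus the true $Q$, and put $\Omega=\Xi(2a-a^\perp)$. The remaining terms add up to $\mathcal S_j^\#$, where $\mathcal S_1=\Delta a^\perp$ and, for $j\ge2$,
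$$\mathcal S_j=\frac{(-1)^{j-1}}{(j-1)!}\big\langle\Delta[a\xi^{\otimes(j-1)}],(\Delta\xi)^{\otimes(j-1)}\big\rangle+\frac{\mathbf 1\{j=2\}}2(\Delta\xi)^\top\Omega(\Delta\xi).$$

Let $\Phi^\circ$ be $\Phi_\zeta$ minus its true value, and let $\mathcal S=\sum_{j\le J}\mathcal S_j$. Since $\sqrt3<2$, the $L^4$ bound for Gaussian polynomials and (19) give
$$\sqrt n\,\|(\Phi^\circ)^\#\|_4\le C,\qquad \lim_{J\to\infty}\limsup_n\sqrt n\,\|(\Phi^\circ-\mathcal S)^\#\|_4=0. \tag{20}$$
The first bound holds for every $|\zeta|\le5$.

*Step 5 (variance).* We have
$$\sqrt n\,\mathsf U\mathcal S_j=\frac{n^j}{(n)_j}\,n^{-j/2}\sum_{i_1,\dots,i_j\text{ distinct}}k_j(O_{i_1},\dots,O_{i_j}).$$
Here $k_1=a^\perp$. For $j\ge2$, the kernel $k_j$ is obtained by centering, in its first argument,
$$\frac{(-1)^{j-1}}{(j-1)!}\,a_1\prod_{i=2}^j\frac{\xi_1^\top\xi_i}{\sqrt n}+\mathbf 1\{j=2\}\frac{\xi_1^\top\Omega\xi_2}{2\sqrt n}. \tag{21}$$
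Thus $k_j$ has mean zero in every argument. By Lemma 1, $\|\Omega\|\le C$ and every moment of $k_j$ is bounded. The centering term has squared norm at most $n^{-(j-1)}\mathbb E[a_1a_2(\xi_1^\top\xi_2)^{j-1}]=o(1)$.

Up to $o(1)$, the variance of $\sqrt n\,\mathsf U\mathcal S_j$ is therefore the sum of the inner products of (21) with its $j!$ permutations.

For $j\ge3$, the permutations that fix the first argument contribute $Q[a^2\ell^{j-1}]/(j-1)!$. Each other permutation contributes a constant times $n^{-(j-1)}\mathbb E[a_1a_2(\xi_1^\top\xi_2)^j]=O(n^{1-j/2})$.

For $j=2$, the sum is
$$\frac1{2n}\mathbb E\{\xi_1^\top\Omega\xi_2-(a_1+a_2)\xi_1^\top\xi_2\}^2=Q[a^2\ell]+\frac{\|\Xi(a^\perp)\|_F^2-2\|\Xi(a)\|_F^2}{2n}.$$
For $j=1$, the variance is $Qa^2-\|Q[a\xi]\|^2$.

Different orders are orthogonal, and $Q[a^2e^{2\ell}]\le C$ controls the tail of the exponential series. Hence $W=\sqrt n\,\mathsf U\mathcal S$ satisfies
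$$\lim_{J\to\infty}\limsup_n|\mathbb EW^2-\sigma^2|=0. \tag{22}$$

*Step 6 (CLT).* Divide the arguments of $k_j$ into two nonempty sets, and regard $k_j$ as an integral operator between the corresponding $L^2$ spaces. We claim that its operator norm tends to zero.

Centering cannot increase this norm, and the $\Omega$ term contributes $O(n^{-1/2})$. For the product in (21), suppose the set not containing the first argument has size $r\ge1$. The coordinates of $\xi$ are orthonormal, so the squared operator norm is at most
$$n^{-r}\sup_{\|A\|_F\le1}Q[a^2\ell^{j-1-r}\langle\xi^{\otimes r},A\rangle^2]\le n^{-r}\big\|Q[a^2\ell^{j-1-r}\xi^{\otimes2r}]\big\|_F\le C_jn^{-r/2}.$$
For the last inequality, write the squared Frobenius norm as an expectation over two independent observations and apply Lemma 1. This proves the claim.

Expand $\mathbb EW^q$ according to which sample indices coincide. Terms in which some index occurs only once vanish. Among the other terms, a pattern in which some index occurs three or more times has fewer distinct indices than half the number of arguments. Such a pattern contributes $O(n^{-1/2})$.

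Only pairings remain. Each pairing defines a graph on the $q$ kernels. A connected component with at least three kernels contains two adjacent kernels, one of which has an argument not shared with the other. By the claim, integrating out their shared variables gives a function with $L^2$ norm $o(1)$. Repeated Cauchy–Schwarz then makes the whole term $o(1)$.

The pairings whose components all have two kernels contribute $(q-1)!!\,(\mathbb EW^2)^{q/2}+o(1)$ for even $q$, and nothing for odd $q$. Thus $W$ has a centered normal limit along any subsequence on which its variance converges.

By (10), (20), (22) and Lemma 3, $\sqrt n\,\mathsf U\Phi_{Z-\theta}/\sigma\to\mathcal N(0,1)$. Also $\mathsf U\Phi_1\to1$ in probability, and the unlabeled average in (4) has error $o_p(n^{-1/2})$. Slutsky's lemma gives the normal limit for $\hat\mu$.

*Step 7 (variance estimation).* The expression (5) is unchanged when a constant is added to the functional. By Lemma 3,
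$$\|\mathsf U((\Phi^\circ)^2-\mathcal S^2)\|_2\le\|(\Phi^\circ-\mathcal S)^\#\|_4\,\|(\Phi^\circ+\mathcal S)^\#\|_4.$$
By (20), we may therefore replace $\mathsf V(Z-\theta)$ by $W^2-n\mathsf U(\mathcal S^2)$. The $L^1$ error vanishes as $n\to\infty$ and then $J\to\infty$.

Expand $W^2$ as a sum over pairs of index tuples. The disjoint pairs give $n\mathsf U(\mathcal S^2)$, up to $O(1/n)$ in $L^2$ from the normalizing factors. Let $W_\cap$ be the sum over intersecting pairs. Then $\mathbb EW_\cap=\mathbb EW^2$.

In the expansion of $\mathbb EW_\cap^2$, the first two kernels are adjacent, and so are the last two. By Step 6, only the graphs with exactly these two components survive. Thus $\mathbb EW_\cap^2=(\mathbb EW^2)^2+o(1)$. Together with (22), this shows that $\mathsf V(Z-\theta)-\sigma^2\to0$ in probability.

Finally, $\mathsf V$ is a quadratic form, and (20) gives $\mathbb E|\mathsf V(\zeta)|\le C$ for $|\zeta|\le5$. By polarization, replacing $\theta$ by the consistent estimate $\hat\theta$ changes it by $o_p(1)$. □

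### A.4 Proof of Proposition 1

Write $a=w(\phi-m)+\bar a$, where $\bar a=w(m-h-\theta)$. The first term has conditional mean zero given $X$. Hence $\sigma^2-\sigma^2_{\rm eff}$ is the expression (6) evaluated at $\bar a$.

Bessel's inequality gives $\|\Xi(f)\|_F^2\le nQ[f^2\ell]$. Since $e^\ell-1\ge\ell$, the expression is nonnegative. It is at most
$$Q[\bar a^2e^\ell]+\tfrac12Q[(\bar a^\perp)^2\ell]\le C\|\bar a\|_{L^3(Q)}^2\le C\|h-m\|_{L^4(P)}^2,$$
by Hölder's inequality and Lemma 1. The last assertion follows from the uniform integrability supplied by Lemma 1. □

### A.5 Proof of Theorem 3 (Efficiency Bound)

*Step 1 (the least favorable family).* Put $A(b)=\log Qe^{b^\top\xi}$ and $q_b=e^{b^\top\xi-A(b)}$. For $\|b\|\le1$, Lemma 1 bounds the third derivative of $A$ in operator norm. Hence
$$0\le A(b)\le C\|b\|^2,\qquad \nabla^2A(b)\preceq(1+C\|b\|)I. \tag{23}$$

Let $\pi$ be the density of $\mathcal N(0,\eta^2I/n)$, and put $r=(1+\sqrt\kappa)\eta$. Take $\eta$ small enough that $4r\le\epsilon$. Then $\pi(\|b\|>r)\to0$. Let $\chi(b)\in[0,1]$ be a $1/r$-Lipschitz cutoff, equal to 1 for $\|b\|\le r$ and to 0 for $\|b\|\ge2r$. For a constant $B$, define
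$$f_b^\circ=w\,e^{-b^\top\xi}\,\frac{\pi(b+\xi/n)}{\pi(b)}=w\exp\Big\{-(1+\eta^{-2})b^\top\xi-\frac{\ell}{2\eta^2}\Big\},$$
$$f_b=\chi(b)\,\mathbf 1\{\ell\le\ell_0\}\min\{B,f_b^\circ\}.$$
Then
$$|f_b-f_{b'}|\le C_{B,\eta}\{\|b-b'\|+|(b-b')^\top\xi|\}. \tag{24}$$

In model $(b,\tau)$, with $|\tau|\le\tau_0$, the source input density relative to $Q_X$ is $q_b$. The conditional law of $Y$ is multiplied by $1+\tau f_b(X)(\phi-m(X))/\sqrt n$. For large $n$ this is a valid model, and it belongs to $\mathcal U(\epsilon)$ when $\|b\|\le r$. Its target is
$$\mu+\tau D_b/\sqrt n,\qquad D_b=P[Vf_b].$$
The constants $\eta,B,\tau_0$ are held fixed as $n\to\infty$.

*Step 2 (change in the target).* Let $D=\mathbb E_\pi D_b$. By (24), $\operatorname{Var}_\pi D_b=O(1/n)$. A Gaussian integral gives $\mathbb E_\pi f_b^\circ=we^{\ell+\eta^2\ell/2}$. On $\{\ell\le\ell_0\}$, the second moment of $f_b^\circ$ under $\pi\times P$ is at most $C_\eta$. Since $P[wVe^\ell]=\sigma_{\rm eff}^2$,
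$$D\ge\sigma_{\rm eff}^2-C_\eta/B-o(1). \tag{25}$$

*Step 3 (information).* Draw $b\sim\pi$, and let $\nu$ be its posterior given $X_1,\dots,X_n$. Put $\bar f_i=\int f_b(X_i)\,\nu(db)$ and $\mathcal I=\mathbb E[V(X_1)\bar f_1^2]$. We show that
$$\mathcal I\le e^{C\eta}\sigma^2_{\rm eff} \tag{26}$$
for large $n$, with $C$ independent of $\eta$ and $B$.

Fix $X_1=x$ with $\ell(x)\le\ell_0$, since otherwise $\bar f_1=0$. Put $s=-\xi(x)/n$ and $\mathbf q_b=\prod_{i\ge2}q_b(X_i)$. Then
$$\bar f_1=\frac{\int f_b(x)q_b(x)\mathbf q_b\,\pi(b)\,db}{\int q_b(x)\mathbf q_b\,\pi(b)\,db}.$$
The denominator is the joint density of the inputs relative to $Q_X^n$. We have $A\ge0$, and $\|s\|\le r$ for large $n$. A translation of $b$ therefore bounds the numerator by $w(x)\int_{\|b\|\le3r}\mathbf q_{b+s}\,\pi(b)\,db$. By Cauchy–Schwarz, the squared numerator divided by the denominator is at most
$$w(x)^2\int_{\|b\|\le3r}\frac{\mathbf q_{b+s}^2}{q_b(x)\,\mathbf q_b}\,\pi(b)\,db.$$
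Integration over the other $n-1$ inputs replaces $\mathbf q_{b+s}^2/\mathbf q_b$ by
$$\exp\{(n-1)[A(b+2s)-2A(b+s)+A(b)]\}\le e^{(1+C\eta)\ell(x)},$$
by (23). Also $\int_{\|b\|\le3r}q_b(x)^{-1}\pi(b)\,db\le e^{C\eta^2}$. Multiplying by $V(x)$ and integrating over $x$ proves (26).

*Step 4 (reduction to one parameter).* Write $e_i=\phi_i-m(X_i)$. Relative to $\tau=0$, the mixture over $b$ has likelihood ratio
$$\mathcal L_\tau=\int\prod_i\Big(1+\frac{\tau f_b(X_i)e_i}{\sqrt n}\Big)\nu(db).$$
Compare it with the probability density $\bar{\mathcal L}_\tau=\prod_i(1+\tau\bar f_ie_i/\sqrt n)$. Define the overlap
$$\mathcal R(b,b')=\frac1n\sum_iV(X_i)f_b(X_i)f_{b'}(X_i).$$

Because $A$ is convex, the negative log-density of $\nu$ has Hessian at least $nI/\eta^2$. By (24), the squared Lipschitz constant of $\mathcal R$ is at most $C_{B,\eta}(1+\|n^{-1}\sum_i\xi_i\xi_i^\top\|)$. The Brascamp–Lieb bound gives $\mathbb E\operatorname{Var}_{\nu\otimes\nu}\mathcal R=O(1/n)$.

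At $\tau=0$, the $e_i$ are independent and centered given the inputs. Therefore
$$\mathbb E_0[(\mathcal L_\tau-\bar{\mathcal L}_\tau)^2\mid X_1,\dots,X_n]=\mathbb E_{b,b'}e^{\tau^2\mathcal R}-2\,\mathbb E_be^{\tau^2\mathbb E_{b'}\mathcal R}+e^{\tau^2\mathbb E_{b,b'}\mathcal R}+O(1/n),$$
with $b,b'$ independent under $\nu$. Since $\mathcal R$ is bounded and concentrates, the expectation of this expression tends to zero. The two families thus have total variation distance $o(1)$, uniformly in $|\tau|\le\tau_0$. Direct differentiation shows that $\bar{\mathcal L}_\tau$ has Fisher information at most $(1+o(1))\mathcal I$.

*Step 5 (conclusion of part (a)).* Given an estimator, clip $\sqrt n(\tilde\mu-\mu)$ to $[-\tau_0B,\tau_0B]$. This interval contains $\tau D_b$. The resulting squared error is at most $\min\{c,n(\tilde\mu-\mu')^2\}$ with $c=4\tau_0^2B^2$.

Give $\tau$ the cosine-squared prior on $[-\tau_0,\tau_0]$, whose information is at most $10/\tau_0^2$. The loss is bounded, so each of the following changes the Bayes risk by $o(1)$: including the models with $\|b\|>r$, replacing $D_b$ by $D$, and replacing $\mathcal L_\tau$ by $\bar{\mathcal L}_\tau$. The unlabeled sample has the same law throughout. The van Trees inequality bounds the maximal risk below by
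$$\frac{D^2}{\mathcal I+10/\tau_0^2}-o(1).$$
Now use (25), (26) and $\sigma_{\rm eff}^2\le C$. Choose $\eta$ small, and then $B$ and $\tau_0$ large. This proves (a).

*Step 6 (part (b)).* The neighboring models satisfy (B1)–(B3) with a larger constant $M$. Uniformly over them, $|m'-m|+|V'-V|\le C\epsilon$ and $\|q_b^{-1}-1\|_{L^2(Q)}\le C\epsilon$. The mean and covariance of $\xi$ change by $O(\epsilon)$ in Euclidean and operator norm, so $|\ell'-\ell|\le C\epsilon(\ell+1/n)$.

The efficiency bound of a neighbor is $Q[w^2q_b^{-1}V'e^{\ell'}]$. By Hölder's inequality and Lemma 1, it is at most $\sigma^2_{\rm eff}+C\epsilon$. Proposition 1 gives the same bound for $\sigma'^2$.

The normal approximation in A.3 holds along every sequence of neighbors. By (20) and (22), this includes sequences with $\sigma'\to0$, for which the limit is a point mass at zero. The loss is bounded and continuous, so (b) follows. □

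### A.6 Proof of Corollary 1

Sufficiency is Theorem 2(a). For necessity, suppose $p/n\to\infty$ along a subsequence, and fix $\kappa$.

Use $\lfloor\kappa n\rfloor$ features, consisting of the intercept and standard Gaussian inputs. Take $P=Q$, and let $\phi$ be an independent fair sign. Then $\sigma^2_{\rm eff}\to e^\kappa$. Pad each model in $\mathcal U(1/2)$ with independent standard Gaussian features that have zero coefficients. The padded models lie in $\mathcal M_p$, and the padding carries no information.

By Theorem 3(a), $n$ times the minimax risk has lower limit at least $e^\kappa$ along the subsequence. Since $\kappa$ is arbitrary, it diverges. □
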